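\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\sol}{\mathscr{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A gap theorem for Kolmogorov widths: travelling singularities and the intrinsic decoupling of subanalytic solution manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive basis methods, such as the Deep Orthogonal Decomposition, assume that the parameters of a model can be split into those that cause a Kolmogorov barrier and those that do not. We study this splitting for bounded solutions that are globally subanalytic in space and parameters, a class that allows for shocks, kinks and moving interfaces. First, we prove a gap theorem. With $d$ space variables and $p'$ varying parameters, the Kolmogorov widths, in $L^2$ or in the uniform norm, are either bounded below by a power of $n$ or bounded above by $C\exp(-cn^{1/(2\min\{d,p'\})})$. The exponent is optimal. For continuous solutions on compact domains, the first case occurs exactly when a real or complex singularity travels with the parameters, at some spatial scale. Then, we show that the splitting is intrinsic. Outside a lower-dimensional set of parameters there is a unique foliation such that, in any local analytic coordinates, the slices have stretched exponential widths if they lie in its leaves, while otherwise almost all of them obey an algebraic lower bound. On boxes that avoid the exceptional set, one sufficiently fine sweep of snapshots per parameter, through a generic point, identifies the best splitting of the coordinates.
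\end{abstract}

\section{Introduction}

Reduced order models replace the solution of a parametrized partial differential equation (PDE) by a combination of a few precomputed modes. The accuracy that $n$ modes can reach is the Kolmogorov $n$-width of the solution manifold. Experience points to two regimes. In diffusion problems the widths decay exponentially, or nearly so. In problems with moving fronts, sources or obstacles they decay algebraically, a phenomenon known as the \emph{Kolmogorov barrier}; see \cite{HPU} for a recent survey. This picture rests on sufficient conditions for fast decay and on lower bounds for particular families. It does not say whether other regimes exist, or whether moving singularities are the only obstruction.

The question becomes concrete with the Deep Orthogonal Decomposition (DOD) of Franco, Manzoni, Zunino and Hesthaven \cite{DOD}. There, the parameters are divided into a geometric part $\mu$, held responsible for the barrier, and a physical part $\nu$. A neural network assigns a basis to each $\mu$, and this basis only has to resolve the slice $\sol_\mu$ obtained by varying $\nu$. By \cite[Theorem 1]{DOD}, the mean error can be brought arbitrarily close to the mean width of the slices. The method thus depends on a good decoupling of the parameters, which the user must supply. Whether it can be found from data is left open in \cite{DOD}. Before looking for it, one should ask whether there is a well-defined object to find. The roles of the parameters could be mixed by a nonlinear change of variables, and there might be many incomparable choices.

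In this work, we answer these questions for solutions that are bounded and globally subanalytic. Roughly speaking, these are piecewise analytic functions with singularities of algebraic type. No structure of the underlying equation is used. We prove the following.
\begin{itemize}
\item[i)] \emph{There are only two regimes.} The widths either obey an algebraic lower bound or decay at a stretched exponential rate, whose optimal exponent we determine (Theorem~\ref{th:gap}, Proposition~\ref{prop:sharp}).
\item[ii)] \emph{The barrier has a single cause.} For continuous solutions on compact domains, it is present if and only if there is a travelling singularity (Theorem~\ref{th:char}). The singularity may be complex, and it may be visible only at vanishing scales.
\item[iii)] \emph{The decoupling is intrinsic.} Locally, and away from a lower-dimensional set, there is a smallest family of functions of the parameters that must be frozen to remove the barrier (Theorem~\ref{th:dec}). In given coordinates, the parameters on which these functions depend can be identified from snapshots (Corollary~\ref{cor:test}).
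\end{itemize}

Section~\ref{sec:setup} fixes the setting and discusses examples and earlier work. Section~\ref{sec:gap} presents the gap theorem and the characterization of the barrier, and Section~\ref{sec:dec} deals with the decoupling. Section~\ref{sec:concl} discusses the limitations. The longer proofs are in the Appendices.

\section{Problem setup}\label{sec:setup}

A subset of $\R^m$ is \emph{globally subanalytic} if it is subanalytic as a subset of real projective space. Equivalently, it can be defined by a first-order formula involving polynomials and analytic functions restricted to compact cubes \cite{vdDM}. For brevity we call such sets \emph{tame}. A map is tame if its graph is, and a family of sets or functions is tame if it is so jointly in the index and in the variables. The properties that we need are listed in Appendix~\ref{app:aux}.

Let $\Omega\subset\R^d$ be a bounded open tame set, and let $\Theta\subset\R^p$ and $\Theta'\subset\R^{p'}$ be compact tame sets, all nonempty, with $d,p'\ge1$. Our standing assumption is that the solution
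$$u:\Omega\times\Theta\times\Theta'\to\R$$
is \emph{bounded and tame}. As in \cite{DOD}, we write $u_{\mu,\nu}:=u(\cdot,\mu,\nu)$ and $\sol_\mu:=\{u_{\mu,\nu}:\nu\in\Theta'\}$. The Kolmogorov width of $S\subset L^2(\Omega)$ is
$$d_n(S):=\inf_{\dim V\le n}\;\sup_{f\in S}\;\inf_{v\in V}\|f-v\|_{L^2(\Omega)},$$
and $d_n^\infty(S)$ is the same quantity in the space of bounded functions with the supremum norm. We study the sequences
$$D_n:=\sup_{\mu\in\Theta}d_n(\sol_\mu),\qquad D_n^\infty:=\sup_{\mu\in\Theta}d^\infty_n(\sol_\mu).$$
When $\Theta$ is a point, these are the widths of the whole solution manifold. We call a nonincreasing sequence $(e_n)$ \emph{slow} if there are $c,\beta>0$ such that
$$e_n\ge cn^{-\beta}\qquad\text{for all }n\ge1.$$

We write $B(x,r)$ for the open ball, $Q(x,r)$ for the closed cube of half-side $r$, and $\disc(t,r)$ for the open complex disc. A function of a real variable is \emph{holomorphic on} $\disc(t,r)$ if its restriction to $(t-r,t+r)$ extends holomorphically to that disc. Bounds on the disc refer to the extension, and polydiscs are treated in the same way. The letters $c,C$ denote positive constants that may change from line to line.

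\begin{remark}\label{rem:A2}
Assumptions A1 and A2 of \cite{DOD} illustrate slow and fast decay by algebraic rates on either side of $n^{-1}$. We draw the line between algebraic and superalgebraic decay instead, since that is where a gap occurs. A sequence that is slow in our sense may have a large exponent $\beta$, and so still satisfy A2. Also, we work at the continuous level, because on a fixed mesh all widths eventually vanish.
\end{remark}

\subsection{Some instructive examples}\label{sec:examples}

Consider the Eikonal equation $|\nabla u|=s_\nu^{-1}$ in $\R^d$ with a point source at $\mu$. Suppose that the speed $s_\nu(x)$ is analytic in $(x,\nu)$ and lies between two positive constants. The travel time is
$$u(x,\mu,\nu)=\min\{|v|/s_\nu(\mu)\;:\;\exp^\nu_\mu(v)=x\},$$
where $\exp^\nu$ is the exponential map of the metric $s_\nu^{-2}|dx|^2$. This map is analytic, and $v$ may be restricted to a compact ball. Hence $u$ is continuous and tame on $\overline\Omega\times\Theta\times\Theta'$, however complicated its cut locus may be. The observation goes back to Tamm \cite{Tamm}.

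In the same way, the Lax--Oleinik formula gives tameness, on bounded sets, for entropy solutions of one-dimensional conservation laws with an analytic uniformly convex flux and bounded data having a tame primitive. Here time counts as a parameter. Tameness also holds for a field around a moving obstacle, extended by zero inside it, provided that the domains form a tame family and the field is jointly analytic in space and parameters up to the boundary.

One might expect the decay to be decided by whether the singular support moves. It is not. On $\Omega=(0,1)^2$, with $\nu\in[0,1]$, let
\begin{equation}\label{eq:two}
u^{(1)}=\sqrt{(x_2-\nu x_1)^2+x_1^4},\qquad u^{(2)}=\sqrt{(x_2-\nu x_1^2)^2+x_1^4}.
\end{equation}
For every $\nu$, both functions are analytic on $\overline\Omega\setminus\{0\}$. The second is holomorphic in $\nu$ on the strip $|\operatorname{Im}\nu|<1$, with local bounds that are uniform in $x$, so its widths decay exponentially. The widths of the first are slow, as we shall see after Theorem~\ref{th:char}.

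\subsection{Existing results in the literature}

Algebraic lower bounds are known for advection \cite{OR}, for the wave equation \cite{GU} and for ridge functions \cite{SX}. For linear transport with periodic data, \cite{AGU} relates the widths to the Fourier coefficients of the profile. These arguments use the explicit form of the family.

Upper bounds usually come from holomorphic dependence on the parameters \cite{CD,LZ}, or from weighted analyticity in space around fixed corners \cite{Romor}. For kernels, see \cite{BT,Webb}. These are sufficient conditions. On the DOD side, \cite{Franco} studies the parametric regularity of optimal low-rank approximations, and \cite{KO} gives an error analysis for parabolic problems. We are not aware of a general dichotomy, or of a uniqueness result for the decoupling.

Our main tool is the preparation theorem of Parusi\'nski \cite{Par} and Lion--Rolin \cite{LR}. The use of geometrically graded intervals with polynomials of high degree comes from $hp$ methods \cite{GB}. In tame geometry it appears in the analytic parametrizations of Yomdin \cite{Yom} and Binyamini--Novikov \cite{BN}. Their charts, applied to $u$, mix $x$ and $\nu$, while a bound on the widths needs spatial charts that do not depend on $\nu$. Our task is to show that, when such charts are missing, an algebraic lower bound follows. Tame holomorphic extensions were studied by Kaiser \cite{Kai}, and our Lemma~\ref{lem:defect} is a quantitative statement in that spirit. The propagation argument in Appendix~\ref{app:dec} adapts the classical theory of separately analytic functions \cite{Sic}.

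\section{The gap theorem}\label{sec:gap}

We begin with the possible rates of decay. The constants below are uniform in the geometric parameter, as required by an adaptive basis.

\begin{theorem}\label{th:gap}
Let $u$ be bounded and tame, and let $k=\min\{d,p'\}$. Then exactly one of the following holds:
\begin{itemize}
\item[i)] there are $c,\beta>0$ such that $D_n\ge cn^{-\beta}$ for all $n\ge1$;
\item[ii)] there are $c,C>0$ such that $D_n\le C\exp(-cn^{1/(2k)})$ for all $n\ge1$.
\end{itemize}
The same statement is true for the sequence $D_n^\infty$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:sup} and~\ref{app:L2}.\end{proof}

Thus, superalgebraic decay along a subsequence already forces a stretched exponential rate, with exponent at least $1/(2d)$ regardless of the number of parameters. Smoothness could not replace tameness here. The translates of a periodic $C^\infty$ profile can have intermediate rates, such as $\exp(-\log^2n)$, if the Fourier coefficients are chosen accordingly.

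The next notion tells the two cases apart.

\begin{definition}\label{def:travel}
Let $K:Z\times[0,1]\times Y\to\R$ be bounded and tame, and extend it by zero outside $[0,1]$. We say that $K$ has a \emph{travelling singularity} if, for every $\delta>0$, there are $z\in Z$ and a closed interval $I\subset[0,1]$ of length $|I|>0$ such that
\begin{center}
for every $s\in I$ there is $y\in Y$ for which $K(z,\cdot,y)$ is not holomorphic on $\disc(s,\delta|I|)$.
\end{center}
A solution $u$ defined on $\overline\Omega\times\Theta\times\Theta'$ has a travelling singularity if $K(z,t,\nu)=u(\gamma(z,t),\mu(z),\nu)$ has one, for some tame maps $\gamma:Z\times[0,1]\to\overline\Omega$ and $\mu:Z\to\Theta$.
\end{definition}

In words, by varying $\nu$ alone one can bring a singularity close to every point of an arc. Closeness is measured relative to the length of the arc, which may shrink as $\delta\to0$. Nothing is assumed about the strength of the singularity.

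\begin{theorem}\label{th:char}
Let $u$ be bounded and tame.
\begin{itemize}
\item[i)] If $(D_n)$ is not slow, then for each $\mu$ there is a dense open tame subset of $\Omega$ on which every element of $\sol_\mu$ agrees almost everywhere with a real analytic function.
\item[ii)] If $u$ is continuous on $\overline\Omega\times\Theta\times\Theta'$, then $(D_n)$ is slow if and only if $(D_n^\infty)$ is slow, and this happens if and only if $u$ has a travelling singularity.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:L2}.\end{proof}

By part i), any shock, kink or interface that sweeps an open set as $\nu$ varies creates a barrier. In the Eikonal example, this applies to a parameter of the speed that moves a kink of the travel time across an open set, even though the source stays fixed.

Part ii) explains \eqref{eq:two}. Along the segments $\gamma(z,t)=(z,zt)$ we have $u^{(1)}=z\sqrt{(t-\nu)^2+z^2}$, with branch points at $t=\nu\pm iz$. Taking $I=[0,1]$, $\nu=s$ and $0<z<\delta$ exhibits a travelling singularity.

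\subsection{Idea of the proof}

We attach to each point and scale a number, the \emph{defect}, which compares a function with its Cauchy integral. Up to a constant change of scale, the defect vanishes exactly when the function is holomorphic. It also bounds the error of polynomial approximation from below. Most importantly, it is tame, so if it is positive at every scale then it is at least a power of the scale. A travelling singularity therefore produces $N$ snapshots, each with a defect of size at least $N^{-C}$ at a place where the others are analytic. Functionals that annihilate polynomials of degree $O(\log N)$ separate these snapshots, and this gives the lower bound.

If no singularity travels, then on each line all snapshots are holomorphic on the same geometrically graded discs. They can be recovered to accuracy $\varepsilon$ from $O(\log^2(1/\varepsilon))$ samples. The samples form a tame family in one variable less, and we conclude by induction.

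\subsection{Optimality of the exponent}

\begin{proposition}\label{prop:sharp}
Let $\Omega=(0,1)^d$, $\Theta'=[0,1]^{p'}$, $k=\min\{d,p'\}$ and $u(x,\nu)=\prod_{i=1}^k x_i\nu_i/(x_i+\nu_i)$. Then, for all $n\ge1$,
$$c\exp(-Cn^{1/(2k)})\le D_n\le C\exp(-cn^{1/(2k)}),$$
and the same bounds hold for $D_n^\infty$.
\end{proposition}
\begin{proof}
The factor $x\nu/(x+\nu)$ extends continuously to $[0,1]^2$ and is at most $x$. It is holomorphic and bounded by $1$ for $\operatorname{Re}x>0$. Polynomial interpolation on the dyadic intervals that meet $[\varepsilon,1]$ approximates it within $\varepsilon$ with rank $O(\log^2(1/\varepsilon))$. Taking products gives the upper bounds.

For the lower bounds, let $t_j=e^{-j/m}$ for $1\le j\le m^2$, and let $H_{ij}=t_it_j/(t_i+t_j)$. By the inversion formula for Cauchy matrices,
$$(H^{-1})_{ij}=\frac{4g_ig_j}{t_i+t_j},\qquad g_i=\prod_{l\ne i}\frac{t_i+t_l}{t_i-t_l},\qquad \log|g_i|\le2\sum_{l\ge1}\log\coth\frac{l}{2m}\le Cm.$$
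Hence the rows of $(H^{-1})^{\otimes k}$ define functionals of norm at most $e^{Cm}$ that are biorthogonal to $m^{2k}$ snapshots. Lemma~\ref{lem:diag} gives $D_n^\infty\ge e^{-Cm}$ for $n<m^{2k}$. Inequality \eqref{eq:avg} in Appendix~\ref{app:L2} transfers this bound to $D_n$.
\end{proof}

\section{The intrinsic decoupling of the parameters}\label{sec:dec}

We now suppose that no splitting is given. Let $\Lambda\subset\R^P$ be a bounded open tame set of parameters, and let $u:\Omega\times\Lambda\to\R$ be bounded and tame. A \emph{decoupling} in an open set $\Lambda^\circ\subset\Lambda$ is a map
$$\Phi:\Theta\times\Theta'\to\Lambda^\circ,$$
where $\Theta\subset\R^p$ and $\Theta'\subset\R^{p'}$ are nondegenerate closed boxes, $p+p'=P$, $p\ge0$, $p'\ge1$, and $\Phi$ is an analytic diffeomorphism on a neighborhood of $\Theta\times\Theta'$. Its slices are $\sol_\mu=\{u(\cdot,\Phi(\mu,\nu)):\nu\in\Theta'\}$. A single map decides the behavior of all decouplings.

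\begin{theorem}\label{th:dec}
Let $u:\Omega\times\Lambda\to\R$ be bounded and tame. There are an open tame set $\Lambda^\circ\subset\Lambda$, whose complement in $\Lambda$ has dimension less than $P$, and a tame analytic map $\Pi:\Lambda^\circ\to\R^P$ of locally constant rank, such that the following holds for every decoupling $\Phi$ in $\Lambda^\circ$.
\begin{itemize}
\item[i)] If $\Pi\circ\Phi$ does not depend on $\nu$, then $\sup_\mu d_n(\sol_\mu)\le C\exp(-cn^{1/p'})$, with $c,C$ depending on $u$ and $\Phi$.
\item[ii)] Otherwise, the sequence $d_n(\sol_\mu)$ is slow for almost every $\mu\in\Theta$.
\end{itemize}
Any two such maps have differentials with the same kernel wherever both are defined.
\end{theorem}
\begin{proof}See Appendix~\ref{app:dec}.\end{proof}

The components of $\Pi$ are the intrinsic geometric parameters. By the constant rank theorem, near each point of $\Lambda^\circ$ the rank of $\Pi$ is the least number of analytic coordinates that must be frozen to remove the barrier. Every successful choice of $\mu$ determines $\Pi$. In particular, suppose that the widths decay fast along the integral curves of two nonvanishing analytic vector fields. Then both fields, and all their Lie brackets, are tangent to the fibers of $\Pi$.

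\begin{remark}
The exceptional set cannot be dispensed with. Let $u=\sqrt{(x-\lambda_1)^2+(x-\lambda_2)^2}$, with $x,\lambda_1,\lambda_2\in(0,1)$. As a function of $\lambda_1$, it is holomorphic on $\disc(\lambda_1,|\lambda_1-\lambda_2|/\sqrt2)$. Dyadic interpolation shows that the slices $\lambda_2=\mathrm{const}$ have widths $O(e^{-c\sqrt n})$, uniformly. By symmetry, so do the slices $\lambda_1=\mathrm{const}$. Yet the whole manifold contains the functions $\sqrt2|x-t|$, whose widths are slow. Near the diagonal there are thus two incomparable minimal choices of $\mu$.
\end{remark}

\subsection{Discovering the decoupling from snapshots}

The question in \cite{DOD} is which of the given parameters should be placed in $\nu$. There are $2^P$ candidates, but $P$ one-dimensional experiments suffice. Fix a nondegenerate closed box $\mathcal B\subset\Lambda^\circ$ and a point $\lambda\in\mathcal B$. Take snapshots $u_1,\dots,u_N$ at $N$ equispaced points of the segment that crosses $\mathcal B$ through $\lambda$ in direction $j$. Let $\sigma^{j,N}_1\ge\sigma^{j,N}_2\ge\dots$ be the singular values of the map $\R^N\ni c\mapsto\sum_ic_iu_i\in L^2(\Omega)$.

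\begin{corollary}\label{cor:test}
There is a set $\mathcal J\subset\{1,\dots,P\}$ such that a nonempty set of coordinates, used as $\nu$ on $\mathcal B$, yields a sequence $(D_n)$ that is not slow if and only if it is contained in $\mathcal J$. For almost every $\lambda\in\mathcal B$ and all sufficiently large $N$,
$$\mathcal J=\{j\;:\;\sigma^{j,N}_{n+1}\le1/N\},\qquad n=\lceil\log^2N\rceil.$$
\end{corollary}
\begin{proof}
Let $\mathcal J=\{j:\partial_j\Pi\equiv0\text{ on }\mathcal B\}$. The first claim follows from Theorem~\ref{th:dec}. For the second, let $S$ be the curve of solutions along the $j$th segment, and let $S_N\subset S$ be the set of snapshots. Then
$$d_n(S_N)\le\sigma^{j,N}_{n+1}\le\sqrt N\,d_n(S_N).$$
If $j\in\mathcal J$, the right-hand side is at most $C\sqrt Ne^{-cn}=o(1/N)$. If $j\notin\mathcal J$, then $d_n(S)$ is slow for almost every $\lambda$, by Theorem~\ref{th:dec} with $\nu=\lambda_j$. The set $\Lambda^\circ$ constructed in Appendix~\ref{app:dec} is such that $\lambda\mapsto u(\cdot,\lambda)$ is $L^2$-continuous on it. By Lemma~\ref{lem:holder}, the curve $S$ is H\"older continuous with some exponent $\alpha>0$. Hence $d_n(S_N)\ge cn^{-\beta}-CN^{-\alpha}$, which exceeds $1/N$ for large $N$.
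\end{proof}

\section{Conclusions}\label{sec:concl}

For bounded subanalytic solutions, the distinction between slow and fast Kolmogorov widths is a true dichotomy. For continuous solutions on compact domains, it is decided by travelling singularities. The splitting into geometric and physical parameters is, generically and locally, a property of the solution itself.

Three limitations should be kept in mind. First, the constants are not effective: we do not compute the exponent $\beta$, nor the number of snapshots after which Corollary~\ref{cor:test} applies. Second, that test works in a given system of coordinates, and we give no numerical method for recovering the nonlinear map $\Pi$. Third, tameness excludes irrational corner exponents, logarithmic singularities and exponential boundary layers in the limit of vanishing viscosity. In particular, we do not claim it for the two numerical case studies of \cite{DOD}. Whether a gap persists in the presence of such singularities is an open question.

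\appendix

\section{Auxiliary results}\label{app:aux}

We use the following facts about tame sets. For (T1)--(T4) see \cite{vdD,vdDM}. Fact (T5) is the preparation theorem \cite{Par,LR}, in the form of \cite[Theorem 2.4]{CM}.
\begin{itemize}
\item[(T1)] Anything defined from tame objects by a first-order formula is tame. This covers suprema, infima, limits and derivatives. A function that is analytic near a compact tame set is tame on that set. In a tame family of nonempty sets one can choose points tamely, and a tame equivalence relation has a tame choice of one representative per class.
\item[(T2)] Tame sets decompose into finitely many analytic cells, for any ordering of the coordinates. A tame function on an open set is analytic on a dense open tame subset. For a tame subset of $\R^m$, being null, having empty interior, being nowhere dense and having dimension less than $m$ are equivalent. Thus ``for almost every $x$'' is a first-order quantifier.
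\item[(T3)] In a tame family of subsets of $\R$, the number of components is bounded. In a tame family of functions of one variable, the number of intervals of continuity and monotonicity is bounded. A bounded family of this kind therefore has uniformly bounded variation.
\item[(T4)] If $\varphi$ is tame and positive on some interval $(0,\delta_0)$, then $\delta^A<\varphi(\delta)<\delta^{-A}$ for some $A$ and all small $\delta$. If $\varphi\ge0$ is tame and tends to $0$ at $0$, then $\varphi(\delta)<\delta^\alpha$ for some $\alpha>0$ and all small $\delta$.
\item[(T5)] Let $f:W\times\R\to\R$ be tame. Then $W\times\R$ splits into finitely many tame graphs and open bands, possibly unbounded, over subsets of $W$, such that on each band
\begin{equation}\label{eq:prep}
f(w,t)=a(w)|t-\tau(w)|^{q}\,U\big(a_1(w)|t-\tau(w)|^{q_1},\dots,a_m(w)|t-\tau(w)|^{q_m}\big).
\end{equation}
Here $a,a_i,\tau$ are tame, $q,q_i\in\mathbb Q$, and the graph of the \emph{center} $\tau$ avoids the band. The argument of $U$ ranges in a compact tame set $\mathcal K$, near which $U$ is analytic and nonvanishing.
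\end{itemize}
We also need three classical facts from complex analysis.
\begin{itemize}
\item[(C1)] If $g$ is holomorphic and bounded by $1$ within distance $c_0|I|$ of an interval $I$, then its interpolant at $L$ Chebyshev nodes has error at most $Ce^{-cL}$ on $I$, with $c,C$ depending only on $c_0$. The Lebesgue constant is at most $L$ \cite{Tre}.
\item[(C2)] Let $g$ be holomorphic on the unit polydisc of $\mathbb C^k$, with $|g|\le M$ there and $|g|\le m\le M$ at its real points. Then $|g|\le m^\theta M^{1-\theta}$ on the polydisc of radius $r<1$, where $\theta=\theta(k,r)\in(0,1)$ tends to $1$ as $r\to0$. This is the two-constants theorem \cite{Ran}, applied to one variable at a time.
\item[(C3)] Suppose that $g:[-1,1]^k\to\R$, on every axis-parallel segment of the cube, is holomorphic and bounded by $1$ within distance $c_0$ of the segment. Then $g$ is holomorphic and bounded by $C$ on the polydisc of radius $c$ about $0$, with $c,C$ depending only on $k$ and $c_0$. This is Bernstein's theorem on separate analyticity \cite{Sic}.
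\end{itemize}

\begin{lemma}\label{lem:erosion}
Let $(A_w)$ be a tame family of subsets of a bounded set in $\R^d$. Then $\{x\in A_w:Q(x,h)\not\subset A_w\}$ has measure at most $Ch$, for all $w$ and all $h>0$. In particular, if $|A_w|>Ch$ then $A_w$ contains a cube of half-side $h$.
\end{lemma}
\begin{proof}
Let $A^0=A_w$ and $A^j=\{x:x+se_j\in A^{j-1}\text{ for all }|s|\le h\}$. These sets form tame families in $(w,h)$. By (T3) and Fubini's theorem, $|A^{j-1}\setminus A^j|\le Ch$. Finally, $A^d=\{x:Q(x,h)\subset A_w\}$.
\end{proof}

\begin{lemma}\label{lem:diag}
Let $f_1,\dots,f_N$ lie in a normed space, and let $\phi_1,\dots,\phi_N$ be functionals of norm at most one. If $\phi_j(f_j)\ge\eta$ and $|\phi_j(f_i)|\le \eta/(2N)$ for $i\ne j$, then the $(N-1)$-width of $\{f_1,\dots,f_N\}$ is at least $\eta/(2N)$.
\end{lemma}
\begin{proof}
If $v_1,\dots,v_N$ lie in a space of dimension less than $N$, then $\sum c_iv_i=0$ for some coefficients with $\max_i|c_i|=c_j=1$. Hence $\eta/2\le\phi_j(\sum c_if_i)\le N\max_i\|f_i-v_i\|$.
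\end{proof}

\begin{lemma}\label{lem:holder}
If $f:\Omega\times[0,1]\to\R$ is bounded and tame, and $t\mapsto f(\cdot,t)$ is continuous in $L^2(\Omega)$, then this map is H\"older continuous.
\end{lemma}
\begin{proof}
Let $\varphi(h)$ be the supremum of the $\eta$ for which $\{x:|f(x,t)-f(x,t')|>\eta\}$ contains a cube of half-side $\eta$ for some $|t-t'|\le h$. Here and below, an empty supremum of positive numbers is $0$. The function $\varphi$ is tame, and it tends to $0$ by uniform continuity. So $\varphi(h)<h^\alpha$ for small $h$. By Lemma~\ref{lem:erosion}, the set above with $\eta=h^\alpha$ has measure at most $Ch^\alpha$, whence $\|f(\cdot,t)-f(\cdot,t')\|_{L^2}^2\le Ch^\alpha$.
\end{proof}

\section{The dichotomy in the uniform norm}\label{app:sup}

\subsection*{A tame measure of non-analyticity}

\begin{lemma}\label{lem:defect}
Let $f:W\times\R\to[-1,1]$ be tame, and write $f_w=f(w,\cdot)$. There are constants $\kappa,\theta\in(0,1)$, $C_0\ge1$ and $J\in\mathbb N$, a tame family of sets $E(w)\subset\R$ with at most $J$ points each, and a tame function $\Delta:W\times\R\times(0,\infty)\to[0,C_0]$, such that:
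\begin{itemize}
\item[a)] $f_w$ is holomorphic and bounded by $C_0$ on $\disc(t,\kappa\dist(t,E(w)))$;
\item[b)] if $\Delta(w,t,r)=0$, then $f_w$ is holomorphic and bounded by $C_0$ on $\disc(t,\kappa r)$;
\item[c)] if $f_w$ is holomorphic on $\disc(t,r)$, then $\Delta(w,t,r)=0$;
\item[d)] for every polynomial $g$ of degree at most $L$,
$$\Delta(w,t,r)\le C_03^L\sup_{|s-t|<r}|f_w(s)-g(s)|^\theta.$$
\end{itemize}
\end{lemma}
\begin{proof}
Apply (T5). Let $E(w)$ consist of $0$, of the points of the graphs above $w$, and of the centers. Each of the finitely many functions $U$ is holomorphic and bounded within some complex distance $2\eta$ of its set $\mathcal K$.

Fix a point $s_0$ in a band above $w$, and put $\chi=(s-\tau)/(s_0-\tau)$. On that band, \eqref{eq:prep} reads
\begin{equation}\label{eq:chi}
f_w(s)=A\chi^qU(\xi_1\chi^{q_1},\dots,\xi_m\chi^{q_m}),
\end{equation}
where $A$ and $\xi\in\mathcal K$ depend tamely on $(w,s_0)$, and $|A|\le1/\min_{\mathcal K}|U|$. If $s_0=t$ and $s\in\disc(t,\kappa\dist(t,E(w)))$, then $|\chi-1|<\kappa$. This gives a) for small $\kappa$.

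\emph{Continuation around a circle.} Let $M\ge e^{20}$ be a large constant, to be fixed below. Given $(w,t,r)$, let $\varrho$ be the first of the $J+1$ numbers $rM^{-2i-1}$, $0\le i\le J$, for which no point $s\in E(w)$ satisfies $\varrho/M<|s-t|<M\varrho$. It exists because these $J+1$ regions are disjoint. The interval $(t+\varrho/M,t+M\varrho)$ lies in a single band. In \eqref{eq:chi} take $s_0=t+\varrho$ and $s=t+\varrho e^v$, and set $\zeta=(\tau-t)/\varrho$. There are two cases:
$$|\zeta|\ge M,\quad\chi=\frac{1-\zeta^{-1}e^v}{1-\zeta^{-1}};\qquad\qquad|\zeta|\le\frac1M,\quad\chi=e^v\,\frac{1-\zeta e^{-v}}{1-\zeta}.$$
In both, $\log\chi$ is holomorphic near $\{|v|\le10\}$ and bounded independently of $M$.

In the first case, $\chi^{q_i}=1+O(1/M)$. In the second, the real values $v=\pm\frac12\log M$ correspond to points of the band, at which $\chi$ is comparable to $M^{\pm1/2}$. Since $\mathcal K$ is bounded, it follows that
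\begin{equation}\label{eq:xi}
|\xi_i|\le CM^{-|q_i|/2},
\end{equation}
with $C$ independent of $M$. We fix $M$ so large that, in both cases, the argument of $U$ in \eqref{eq:chi} stays within $\eta$ of $\xi$ for all complex $|v|\le10$. Then
$$G(v):=f_w(t+\varrho e^v)$$
extends holomorphically from $[-10,10]$ to $|v|\le10$, with a uniform bound.

\emph{Definition of $\Delta$.} For $|z|<1$ let
$$h(z):=\frac1{2\pi}\int_0^{2\pi}\frac{G(i\psi)}{1-ze^{-i\psi}}\,d\psi,\qquad\Delta(w,t,r):=\sup_{z\in[-1/2,1/2]}|f_w(t+\varrho z)-h(z)|.$$
The function $h$ is holomorphic, and it is uniformly bounded for $|z|\le1/2$.

To see that $\Delta$ is tame, put $\zeta'=\zeta^{-1}$ in the first case and $\zeta'=\zeta$ in the second. Then $G(v)=A\Psi(\xi,\zeta',v)$, where $\Psi$ is one of finitely many fixed functions. Each is analytic near the compact tame set given by $\xi\in\mathcal K$, $|\zeta'|\le1/M$, $|v|\le10$ and, in the second case, \eqref{eq:xi}. After integration, $h(z)$ equals $A$ times a fixed function of $(\xi,\zeta',z)$, which for $z\in[-1/2,1/2]$ is again analytic near a compact tame set. So $\Delta$ is tame by (T1).

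\emph{Properties b)--d).} Property b) holds with $\kappa\le M^{-2J-1}/2$. If $f_w$ has a holomorphic extension $F$ to $\disc(t,r)$, then $G(v)=F(t+\varrho e^v)$ by the identity theorem. Cauchy's formula then gives $h(z)=F(t+\varrho z)$, which proves c).

For d), let $\varepsilon=\sup_{|s-t|<r}|f_w(s)-g(s)|$. Since $\Delta$ is bounded, we may assume $\varepsilon\le1$. Then $|g|\le2$ on $[t-r,t+r]$, so $|g|\le2\cdot3^L$ on $\disc(t,r)$ by Bernstein's growth inequality. The function $G(v)-g(t+\varrho e^v)$ is thus bounded by $C3^L$ for $|v|\le10$, and by $\varepsilon$ on $[-10,10]$. By (C2), it is bounded by $C3^L\varepsilon^\theta$ for $|v|\le2\pi$. Cauchy's formula reproduces $g$, so $|h(z)-g(t+\varrho z)|\le C3^L\varepsilon^\theta$ for $|z|\le1/2$. Therefore $\Delta\le\varepsilon+C3^L\varepsilon^\theta$.
\end{proof}

We call $r_f(w,t):=\sup\{r\in(0,1]:\Delta(w,t,r)=0\}$ the \emph{radius} of $f$. It is a tame function. By b) and c),
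\begin{equation}\label{eq:radius}
\begin{gathered}
f_w\text{ is holomorphic and bounded by }C_0\text{ on }\disc(t,\kappa r_f(w,t)),\\
f_w\text{ holomorphic on }\disc(t,r)\;\Longrightarrow\;r_f(w,t)\ge\min\{r,1\}.
\end{gathered}
\end{equation}

\subsection*{Kernels in one variable}

For a bounded kernel $K:Z\times X\times Y\to\R$, let
$$a_n(K):=\sup_{z\in Z}d_n^\infty\big(\{K(z,\cdot,y):y\in Y\}\big).$$
For each $z$, the width is the uniform distance from $K(z,\cdot,\cdot)$ to the kernels of rank at most $n$. Hence $a_n$ is symmetric in $X$ and $Y$. It does not increase when $z$ and $x$ are replaced by functions $z(z')$ and $x(z',x')$ of new variables.

In the next three lemmas, $K:Z\times[0,1]\times Y\to[-1,1]$ is tame. We extend it by zero and apply Lemma~\ref{lem:defect} with $w=(z,y)$.

\begin{lemma}\label{lem:lower}
If $K$ has a travelling singularity, then $a_n(K)$ is slow.
\end{lemma}
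\begin{proof}
Consider the tame function
$$\varphi(\delta):=\sup_{z,I}\;\inf_{s\in I}\;\sup_{y\in Y,\;0<r\le\delta|I|}\Delta(z,y,s,r),$$
where $I$ runs over the nondegenerate closed subintervals of $[0,1]$. We first show that $\varphi$ is positive.

By (T3), the functions $s\mapsto\sup_y\Delta(z,y,s,r)$ have at most $J'$ discontinuities, with $J'$ independent of $z$ and $r$. Given $\delta$, put $\delta'=\delta/(2J'+2)$, and apply Definition~\ref{def:travel} with $\kappa\delta'$ to obtain $z$ and $I$. By Lemma~\ref{lem:defect} b), the function $s\mapsto\sup_y\Delta(z,y,s,\delta'|I|)$ is positive on $I$. It is continuous on a closed subinterval $I'$ with $\delta|I'|\ge\delta'|I|$, so its infimum over $I'$ is positive. Thus $\varphi(\delta)>0$. By (T4), $\varphi(\delta)>\delta^A$ for small $\delta$.

Now let $n$ be large, and set
$$N=(2J+1)(n+1),\qquad c_1=\tfrac14\kappa\,3^{-1/\theta},\qquad\delta=c_1/N.$$
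Choose $z$ and $I$ witnessing $\varphi(\delta)>\delta^A$. Divide $I$ into $N$ intervals $I_j$ of length $\ell=|I|/N$, with midpoints $s_j$. There are $y_j$ and $r_j\le c_1\ell$ with $\Delta(z,y_j,s_j,r_j)>\delta^A$. Put $f_j=K(z,\cdot,y_j)$.

Join $i\ne j$ by an edge if $E(z,y_i)$ meets the interior of $I_j$, or conversely. This graph has at most $JN$ edges. By Tur\'an's theorem it has an independent set of $n+1$ vertices, and we keep only these indices.

Let $L\in\mathbb N$. By Lemma~\ref{lem:defect} d), the uniform distance on $(s_j-r_j,s_j+r_j)$ from $f_j$ to the polynomials of degree at most $L$ is at least
$$\eta:=(\delta^A/C_0)^{1/\theta}\,3^{-L/\theta}.$$
The Hahn--Banach theorem gives a functional $\phi_j$ of norm one that depends only on values in this interval, annihilates those polynomials, and satisfies $\phi_j(f_j)\ge\eta$. For $i\ne j$, Lemma~\ref{lem:defect} a) shows that $f_i$ is holomorphic and bounded by $C_0$ on $\disc(s_j,\kappa\ell/2)$. Subtracting its Taylor polynomial, we get
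$$|\phi_j(f_i)|\le C_0\sum_{m>L}(2c_1/\kappa)^m\le C_02^{-L}3^{-L/\theta}.$$
This is at most $\eta/(2N)$ as soon as $2^L\ge2NC_0(C_0\delta^{-A})^{1/\theta}$. The least such $L$ is $O(\log N)$, and for it $\eta\ge N^{-C}$. Lemma~\ref{lem:diag} gives $a_n(K)\ge n^{-C}$ for large $n$, which suffices by monotonicity.
\end{proof}

\begin{lemma}\label{lem:graded}
If $K$ has no travelling singularity, there are $c\in(0,1)$ and a tame family of finite sets $\{0,1\}\subset F(z)\subset[0,1]$ such that, for all $z$, $y$ and $t\in[0,1]$, the function $K(z,\cdot,y)$ is holomorphic and bounded by $C_0$ on $\disc(t,c\dist(t,F(z)))$.
\end{lemma}
\begin{proof}
Apply (T5) to the tame function $r(z,t)=\inf_yr_K(z,y,t)$. Let $F(z)$ consist of $0$, $1$, and the graph points and centers that lie in $[0,1]$. For $t\in[0,1]\setminus F(z)$, put $\ell=\dist(t,F(z))$ and $I=[t-\ell/2,t+\ell/2]$. By \eqref{eq:prep}, we have $r(z,s)\le Cr(z,t)$ for $s\in I$.

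If $Cr(z,t)<\delta\ell$ with $\delta<1$, then by \eqref{eq:radius} the pair $(z,I)$ has the property in Definition~\ref{def:travel}. This is impossible for small $\delta$. Hence $r(z,t)\ge c\ell$, and \eqref{eq:radius} gives the claim.
\end{proof}

\begin{lemma}\label{lem:sampling}
Suppose that $K$ has no travelling singularity and that $a_n(K)\to0$. Then there are a tame set $\mathscr L$ and a tame map $T:Z\times\mathscr L\to[0,1]$ with the following property. For every small $\varepsilon$ there are $l_1,\dots,l_m\in\mathscr L$, with $m\le C\log^2(1/\varepsilon)$, and functions $\psi_i(z,t)$, with $\sum_i|\psi_i|\le C\log(1/\varepsilon)$, such that
$$\Big|K(z,t,y)-\sum_{i=1}^m\psi_i(z,t)K(z,T(z,l_i),y)\Big|\le C\varepsilon\log(1/\varepsilon)\qquad\text{for all }z,t,y.$$
\end{lemma}
\begin{proof}
We use the points of $F(z)$ as sample points. The rest of $[0,1]$ is covered by a bounded number of half-intervals, each going from a point $t_0(z)\in F(z)$ to the midpoint of an adjacent gap. It suffices to treat one of them, parametrized tamely as $t=t_0(z)+\ell(z)s$ with $s\in(0,1]$. Write $\widetilde K(z,s,y)$ for the kernel in this variable. By Lemma~\ref{lem:graded}, it is holomorphic and bounded by $C_0$ on $\disc(s,cs)$. Define
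$$g(z,s):=\sup_y\,s|\partial_s\widetilde K(z,s,y)|,$$
and let $R(\varepsilon)$ be the supremum of $1$ and of all ratios $s_2/s_1$ such that $g(z,\cdot)>\varepsilon$ on $[s_1,s_2]$ for some $z$.

We claim that $R(\varepsilon)<\infty$. Let $\eta>0$ be small. Since $a_n(K)\to0$, for each $z$ the bounded family $\{\widetilde K(z,\cdot,y)\}_y$ contains an $\eta$-net of at most $N$ elements, with $N$ independent of $z$. By (T3), each element has variation at most some fixed $V$. In the variable $v=\log s$, any interval longer than $NV/\eta+1$ contains a unit interval on which every element of the net oscillates by at most $\eta$. There, every $\widetilde K(z,\cdot,y)$ oscillates by at most $3\eta$. Cauchy's estimate gives $|\partial_v^2\widetilde K|\le C$, so $|\partial_v\widetilde K|\le C\sqrt\eta$ at the midpoint of the unit interval, for all $y$. Choosing $C\sqrt\eta\le\varepsilon$ proves the claim.

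The function $R$ is tame, so $R(\varepsilon)\le\varepsilon^{-A}$ for small $\varepsilon$. By (T3), the set $\{s:g(z,s)>\varepsilon\}$ has boundedly many components, and thus measure at most $C\log(1/\varepsilon)$ with respect to $ds/s$. Consequently,
$$\int_{\{g\le\varepsilon\}}g(z,s)\,\frac{ds}s\le C\int_0^\varepsilon\log(1/\eta)\,d\eta\le C\varepsilon\log(1/\varepsilon).$$
On each of the boundedly many components of $\{g\le\varepsilon\}$, a single sample point, chosen tamely in $(z,\varepsilon)$, therefore gives the required accuracy.

A component of $\{g>\varepsilon\}$ with supremum $\bar s(z,\varepsilon)$ lies in $\bar s(z,\varepsilon)\cdot[\varepsilon^A,1]$. Cover $[\varepsilon^A,1]$ by $O(\log(1/\varepsilon))$ dyadic intervals, and place $O(\log(1/\varepsilon))$ Chebyshev nodes in each. By (C1), interpolation at the rescaled nodes has error at most $\varepsilon$ and Lebesgue constant $O(\log(1/\varepsilon))$. The resulting sample points are $t_0(z)+\ell(z)\bar s(z,\varepsilon)s$, where the node $s$ does not depend on $z$.

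Every sample point is thus a fixed tame function of $z$ and of a label $l=(j,\varepsilon,s)$, in which $j$ ranges over a finite set.
\end{proof}

\subsection*{Kernels in several variables}

\begin{lemma}\label{lem:sup}
Let $X\subset\R^d$ be a bounded tame set, and let $K:Z\times X\times Y\to[-1,1]$ be tame. The following are equivalent:
\begin{itemize}
\item[1)] $a_n(K)$ is not slow;
\item[2)] $a_n(K)\to0$, and no kernel $K(z(z'),\gamma(z',t),y)$ with tame maps $z(\cdot)$ and $\gamma$ has a travelling singularity;
\item[3)] $a_n(K)\le C\exp(-cn^{1/(2d)})$.
\end{itemize}
\end{lemma}
\begin{proof}
Clearly 3) implies 1). A nonincreasing sequence that is not slow tends to zero, so 1) implies 2) by Lemma~\ref{lem:lower}.

Assume 2). Composing with a tame surjection $[0,1]^d\to X$, we may take $X=[0,1]^d$. We show by induction on $d$ that, for small $\varepsilon$, every $K(z,\cdot,\cdot)$ is within $\varepsilon$ of a kernel of rank at most $C\log^{2d}(1/\varepsilon)$. For $d=0$ the rank is at most one.

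For $d\ge1$, write $x=(x',t)$ and apply Lemma~\ref{lem:sampling} with $(z,x')$ in place of $z$. The kernel
$$K'\big((z,l),x',y\big):=K\big(z,(x',T(z,x',l)),y\big)$$
is tame and inherits condition 2). By induction, each $K'((z,l),\cdot,\cdot)$ is within $\varepsilon$ of a kernel of rank at most $C\log^{2d-2}(1/\varepsilon)$, uniformly in $(z,l)$. Insert these approximations in the sum of Lemma~\ref{lem:sampling}. The factors $\psi_i$ do not depend on $y$, so the result has rank at most $C\log^{2d}(1/\varepsilon)$. Its error is at most $C\varepsilon\log(1/\varepsilon)\le\sqrt\varepsilon$. Replacing $\varepsilon$ by $\varepsilon^2$ completes the induction, and 3) follows.
\end{proof}

\section{Proof of Theorems \ref{th:gap} and \ref{th:char}}\label{app:L2}

We may assume $|u|\le1$. Applying Lemma~\ref{lem:sup} to $u$ and to its transpose proves Theorem~\ref{th:gap} for $D_n^\infty$. We reduce the $L^2$ case to this one by means of a weight that does not depend on $\nu$.

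We first choose representatives. To \emph{normalize} a bounded tame function in a group of variables means to replace its value at each point by its essential limit in those variables, or by $0$ if there is no such limit. The result is tame, and it differs from the original on a null set for each value of the other variables. If the original agrees almost everywhere with a continuous function on an open set, then the normalized function equals it there. From now on $u$ is normalized in $x$. This does not affect $D_n$.

For $x\in\R^d$ define the tame functions
\begin{align*}
\omega_\nu(\mu,x)&:=\sup\{r\in(0,1]:B(x,r)\subset\Omega\text{ and }u_{\mu,\nu}\text{ is }r^{-1}\text{-Lipschitz on }B(x,r)\},\\
\omega(\mu,x)&:=\inf_\nu\omega_\nu(\mu,x).
\end{align*}
Both are $1$-Lipschitz in $x$ and vanish outside $\Omega$. By (T3) and Fubini's theorem, the pointwise gradient of $u_{\mu,\nu}$ is uniformly bounded in $L^1$. So the set where $u_{\mu,\nu}$ is locally $C^1$ with $|\nabla u_{\mu,\nu}|\le1/\eta$ fills $\Omega$ up to measure $C\eta$. Applying Lemma~\ref{lem:erosion} to this set, we obtain
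\begin{equation}\label{eq:single}
|\{x\in\Omega:\omega_\nu(\mu,x)<\eta\}|\le C\eta\qquad\text{for all }\mu,\nu,\eta.
\end{equation}

\begin{lemma}\label{lem:weight}
Suppose that $(D_n)$ is not slow, and let $K(\mu,x,\nu):=\omega(\mu,x)u(x,\mu,\nu)$. Then $a_n(K)$ is not slow, and there is $\alpha>0$ such that
\begin{equation}\label{eq:omega}
|\{x\in\Omega:\omega(\mu,x)<\eta\}|\le C\eta^\alpha\qquad\text{for all }\mu,\eta.
\end{equation}
\end{lemma}
\begin{proof}
Extend $K$ by zero outside $\Omega$. It is $2$-Lipschitz in $x$. Indeed, suppose that $\omega(x')\le\omega(x)$. If $|x-x'|<\omega(x)$, we use the Lipschitz bound for $u$ on $B(x,\omega(x))$, and otherwise we use $|K|\le\omega$.

Since $\omega\le1$, the $L^2$ widths of the slices of $K$ are at most $D_n$. Averaging the approximating functions over balls of radius $h$ gives $a_n(K)\le2h+Ch^{-d/2}D_n$. Hence $a_n(K)\le CD_n^{2/(d+2)}$, so $a_n(K)$ is not slow.

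Next we show that the measure in \eqref{eq:omega} tends to zero with $\eta$, uniformly in $\mu$. Suppose not. The set of $x\in\Omega$ with $B(x,\delta)\not\subset\Omega$ has measure $O(\delta)$. So there is $m_0>0$ such that, for every small $\delta$ and some $\mu$, the set
$$G_{\mu,\delta}:=\{x:B(x,\delta)\subset\Omega,\ \omega(\mu,x)<\delta\}$$
has measure greater than $m_0$. For $x$ in this set, some $u_{\mu,\nu}$ is not $\delta^{-1}$-Lipschitz on $B(x,\delta)$. By the normalization, the Lipschitz bound already fails at two of its points of continuity, $x'$ and $x''$. After ordering these points, we have for all small $h$
\begin{equation}\label{eq:robust}
\begin{gathered}
|x'-x''|\ge h,\qquad B(x',h)\cup B(x'',h)\subset B(x,\delta),\\
u_{\mu,\nu}(x'+e)-u_{\mu,\nu}(x''+e)\ge|x'-x''|/\delta\quad\text{for all }|e|<h.
\end{gathered}
\end{equation}
Let $G_{\mu,\delta,h}$ be the set of $x\in G_{\mu,\delta}$ for which \eqref{eq:robust} holds with some $\nu,x',x''$. These sets form a tame family, and they increase to $G_{\mu,\delta}$ as $h\downarrow0$. By Lemma~\ref{lem:erosion} there is a fixed $c_0>0$ such that, for every small $\delta$, some $G_{\mu,\delta,h}$ contains a cube $Q$ of half-side $c_0$. The supremum of the admissible $h$ is a positive tame function of $\delta$. By (T4), we may take $h=\delta^A$.

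For $x\in Q$ choose $\nu(x),x',x''$ tamely, and let $\phi_x(f)$ be the mean of $(f(x'+e)-f(x''+e))/|x'-x''|$ over $|e|<h$. This functional has norm at most $Ch^{-1-d/2}$ on $L^2$. Moreover,
$$\phi_x(u_{\mu,\nu(x)})\ge\delta^{-1},\qquad|\phi_x(u_{\mu,\nu})|\le\delta^{-1/2}\quad\text{if }\omega_\nu(\mu,x)\ge\sqrt\delta.$$
Take $\delta=N^{-5}$, and let $x_1,\dots,x_N$ be independent and uniform in $Q$. By \eqref{eq:single}, the probability that $\omega_{\nu(x_i)}(\mu,x_j)<\sqrt\delta$ for some $i\ne j$ is at most $CN^2\sqrt\delta$. For large $N$ this is less than one. Lemma~\ref{lem:diag}, applied to the rescaled functionals, then gives $D_{N-1}\ge N^{-C}$ for all large $N$. This contradicts the hypothesis.

It follows that the supremum of the half-sides of cubes contained in some set $\{x\in\Omega:\omega(\mu,x)<\eta\}$ tends to zero with $\eta$. This supremum is tame in $\eta$, so it is less than $\eta^\alpha$ for small $\eta$. Lemma~\ref{lem:erosion} now gives \eqref{eq:omega}.
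\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
The two cases exclude each other. Suppose that $(D_n)$ is not slow. By Lemma~\ref{lem:weight} and the uniform case, $a_n(K)\le C\exp(-cn^{1/(2k)})$. Multiply the approximating functions by $1/\omega$ on $\{\omega\ge\eta\}$, and by zero elsewhere. By \eqref{eq:omega},
$$D_n\le C\big(a_n(K)/\eta+\eta^{\alpha/2}\big).$$
Choosing $\eta=\exp(-\frac c2n^{1/(2k)})$ gives case ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:char}]
i) Fix $\mu$, and regard $K=\omega u$ as a kernel on a cube containing $\Omega$. By Lemmas~\ref{lem:weight} and~\ref{lem:lower}, we can apply Lemma~\ref{lem:graded} in each coordinate $x_j$, with the other coordinates as $z$. The distance from $x_j$ to the resulting finite set is a tame function of $x$, and it is positive almost everywhere. So is $\omega$, by \eqref{eq:omega}. By (T2), these $d+1$ functions are positive and analytic on a dense open tame subset of $\Omega$. There, (C3) shows that every $K(\mu,\cdot,\nu)$ is analytic, and hence so is $u_{\mu,\nu}$.

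ii) By uniform continuity and (T4), $u$ is H\"older continuous with some exponent $\alpha$. By compactness, for each $h>0$ the sets $\Omega\cap B(x,h)$, $x\in\overline\Omega$, contain balls of a common positive radius. By (T4), their measures are at least $h^A$ for small $h$. Averaging over these sets gives $D_n^\infty\le Ch^\alpha+h^{-A/2}D_n$. Therefore, for some $\alpha'>0$,
\begin{equation}\label{eq:avg}
cD_n\le D_n^\infty\le CD_n^{\alpha'}.
\end{equation}
The argument applies whether the supremum norm is taken on $\Omega$ or on $\overline\Omega$. So the sequences are slow together. Finally, $D_n^\infty\to0$ by the Arzel\`a--Ascoli theorem, and the claim follows from Lemma~\ref{lem:sup} with $X=\overline\Omega$.
\end{proof}

\section{Proof of Theorem \ref{th:dec}}\label{app:dec}

As before, $|u|\le1$ and $u$ is normalized in $x$. We build $\Pi$ in stages. At each stage we freeze additional functions of the parameters, and show that they are constant along every direction in which $u$ is uniformly analytic.

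A \emph{flow box} is a tame analytic system of coordinates $(s,w)\in\R\times\R^{P-1}$, ranging in an open box, on an open subset of $\Lambda$. A point $(s_0,w_0)$ is \emph{regular} if there is $r_0>0$ such that, for every $w$ near $w_0$, the function $s\mapsto u(x,s,w)$ is holomorphic on $\disc(s_0,r_0)$ for almost every $x$. The regular points form an open set. An analytic map $b$ on an open subset of $\Lambda$ is \emph{invariant} if, for every flow box, $\partial_sb=0$ at all regular points in the domain of $b$.

A \emph{piece of order $k$} is an open subset of $\Lambda$ with tame analytic coordinates $(b,y)$ ranging over $(0,1)^{P-k}\times(0,1)^k$, such that $b$ is invariant. By cell decomposition, $\Lambda$ is a finite disjoint union of pieces of order $P$, up to a nowhere dense set.

\subsection*{Step 1: an equivalence relation on a piece}

Fix a piece of order $k\ge1$. Let $f(x,b,y)$ be $u$ in its coordinates, further normalized in $y$. Let $r_j(x,b,y)$ be the radius of $f$ in the variable $y_j$, and define the tame function
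$$\rho(x,b,y):=\sup\{r:Q(y,r)\subset(0,1)^k\text{ and }r_j(x,b,\cdot)\ge r\text{ on }Q(y,r)\text{ for all }j\}.$$
Say that $u(x,b,\cdot)$ is \emph{$r$-analytic at $y$} if $Q(y,r)\subset(0,1)^k$ and, almost everywhere on this cube, it agrees with a function holomorphic on the polydisc of radius $r$ about $y$. By \eqref{eq:radius}, (C3) and the normalization, we have:
\begin{itemize}
\item[(R1)] if $\rho(x,b,y)\ge\varepsilon$, then $u(x,b,\cdot)$ is $c\varepsilon$-analytic at $y$, with an extension bounded by $C$;
\item[(R2)] if $u(x,b,\cdot)$ is $r$-analytic at $y$, then $\rho(x,b,y)\ge r/3$.
\end{itemize}
For fixed $b$, write $y\sim y'$ if for every $\varepsilon>0$ there is $\delta>0$ such that, for almost every $x$,
$$\max\{\rho(x,b,y),\rho(x,b,y')\}\ge\varepsilon\;\Longrightarrow\;\min\{\rho(x,b,y),\rho(x,b,y')\}\ge\delta.$$
This is a tame equivalence relation. Let $\hat y(b,y)$ be a tame choice of representatives, and let $V$ be a dense open tame subset of the piece on which $\hat y$ is analytic.

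\subsection*{Step 2: the map $\hat y$ is invariant}

Let $(s_0,w_0)\in V$ be a regular point of a flow box. Near it, $b$ is a submersion that does not depend on $s$. After a local analytic change of $w$, we may assume $w=(b,w')$ and $w_0=(b_0,0)$. On the fiber $b=b_0$, both $(s,w')$ and $y$ are analytic coordinates. Passing from one system to the other changes small radii of analyticity by factors that do not depend on $x$.

By \eqref{eq:radius} and Fubini's theorem, applied to the radius of $u$ in the variable $s$, there is $r_1>0$ with the following property. For almost every $x$, and then for almost every $w'\in Q(0,r_1)$, the function $s\mapsto u(x,s,b_0,w')$ is holomorphic and bounded by $C$ on $\disc(s_0,4r_1)$. We take $r_1$ so small that all real points involved lie in both coordinate patches.

Fix such an $x$. Let $s_1,s_2$ be within $r_1/2$ of $s_0$, and let $y_1,y_2$ be the points that correspond to $(s_1,0)$ and $(s_2,0)$. Suppose that $\rho(x,b_0,y_1)\ge\varepsilon$. By (R1), $u$ agrees almost everywhere near $(s_1,0)$ with a function
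$$g(s,w')=\sum_{m\ge0}g_m(w')(s-s_1)^m,$$
holomorphic and bounded by $C$ on a polydisc whose radius $\varepsilon'\le r_1$ depends on $\varepsilon$ but not on $x$. Cauchy's estimate gives two bounds:
$$|g_m(w')|\le C(\varepsilon')^{-m}\quad\text{for complex }w',\qquad|g_m(w')|\le C(3r_1)^{-m}\quad\text{for real }w'.$$
The second holds first for almost every real $w'$ in the polydisc, and then for all of them by continuity.

Choose $\theta<1$ such that $(3r_1)^\theta(\varepsilon')^{1-\theta}\ge2r_1$. By (C2), there is $\delta\in(0,r_1)$, independent of $x$ and $m$, such that $|g_m|\le C(2r_1)^{-m}$ on the polydisc of radius $\delta$. The series therefore defines a holomorphic function for $|s-s_1|<2r_1$ and $w'$ in that polydisc. For almost every real $w'$ it agrees with $u$, by the identity theorem in $s$. Since $|s_2-s_1|<r_1$, (R2) gives a positive lower bound for $\rho(x,b_0,y_2)$ that does not depend on $x$.

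Exchanging $s_1$ and $s_2$, we conclude that $y_1\sim y_2$. So $\hat y$ is constant along the $s$-line near $(s_0,w_0)$, and $\partial_s\hat y=0$ at that point.

\subsection*{Step 3: open equivalence classes}

Suppose that, for some $b$, a cube $Q\subset(0,1)^k$ lies in one equivalence class. We claim that
\begin{equation}\label{eq:rhostar}
\rho_*(b,y):=\essinf_x\rho(x,b,y)>0\qquad\text{for all }y\in Q.
\end{equation}
By Lemma~\ref{lem:defect} a) and \eqref{eq:radius}, the set $\{y\in Q:\min_jr_j(x,b,y)<\eta\}$ has measure at most $C\eta$, uniformly in $x$. Fix $\eta$ so that this is at most $|Q|/2$. By Lemma~\ref{lem:erosion}, its complement in $Q$ contains a cube of half-side $h$, with $h$ independent of $x$. On the concentric cube of half-side $h/2$ we have $\rho\ge\varepsilon:=\min\{\eta,h/2\}$.

Take finitely many points $y_1,\dots,y_N\in Q$ such that every subcube of half-side $h/2$ contains one of them. For each $x$, some $i$ satisfies $\rho(x,b,y_i)\ge\varepsilon$. Since $y\sim y_i$ for all $i$, \eqref{eq:rhostar} follows.

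\subsection*{Step 4: construction of $\Pi$}

Decompose the graph $\{(b,\hat y(b,y),y):(b,y)\in V\}$ into analytic cells, with the coordinates in this order. The cells of dimension $P$ correspond to disjoint open subsets of $V$ that fill the piece up to a nowhere dense set. The projection of such a cell to the variables $(b,\hat y)$ is a cell of dimension $P-k'$. Here $k'\le k$, because the further projection to $b$ is open.

If $k'<k$, straightening the cell gives tame analytic coordinates $(b',y')\in(0,1)^{P-k'}\times(0,1)^{k'}$, in which $b'$ is an analytic function of $(b,\hat y)$. By Step 2, $b'$ is invariant. We have obtained a piece of smaller order.

If $k'=k$, then $\hat y$ depends only on $b$ in the cell. By Step 3, the tame function $\rho_*$ is positive there. We keep a dense open tame subset on which $\rho_*$ is continuous, and call this set \emph{final}. Pieces of order zero are also called final.

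After at most $P$ rounds we are left with finitely many disjoint final sets, which fill $\Lambda$ up to a nowhere dense set. On each of them we put $\Pi:=(b,0)\in\R^P$. This map is tame, analytic, invariant and of locally constant rank.

Finally, $u$ is continuous outside a closed nowhere dense tame subset of $\Omega\times\Lambda$. For $\lambda$ outside a closed nowhere dense tame set, the section of that subset at $\lambda$ is null. At such $\lambda$, the map $\lambda\mapsto u(\cdot,\lambda)$ is $L^2$-continuous by dominated convergence. We define $\Lambda^\circ$ by removing this exceptional set from the union of the final sets.

\subsection*{Step 5: conclusion}

Let $\Phi$ be a decoupling in $\Lambda^\circ$. It is tame by (T1). Its image is compact and connected, so it lies in one final set.

i) In the coordinates of that set, $\Phi(\mu,\nu)=(b(\mu),y(\mu,\nu))$, and $k\ge p'\ge1$. On the image of $\Phi$ we have $\rho_*\ge\varepsilon$ for some $\varepsilon>0$. Fix a point $(b,y_0)$ of the image. By (R1), the Taylor coefficients of order $m$ of $f(x,b,\cdot)$ at $y_0$ are bounded by $C(c\varepsilon)^{-m}$ for almost every $x$. They are tame functions of $x$, and they define a power series in $y-y_0$ with values in $L^2(\Omega)$. This series equals $u(\cdot,b,y)$ for almost every real $y$ near $y_0$, and then for every such $y$ by continuity.

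The map $y(\mu,\nu)$ is analytic near $\Theta\times\Theta'$. Hence $\nu\mapsto u(\cdot,\Phi(\mu,\nu))\in L^2(\Omega)$ is holomorphic and bounded on a polydisc about each point of $\Theta'$, with radius and bound independent of that point and of $\mu$. Cover $\Theta'$ by finitely many small cubes, and truncate the Taylor series at degree $L$ on each. The coefficients span a space of dimension at most $CL^{p'}$ that approximates $\sol_\mu$ within $C2^{-L}$. This proves i).

ii) Suppose that $\partial_{\nu_j}(\Pi\circ\Phi)\not\equiv0$. Regard the interior of $\Theta\times\Theta'$ as a flow box, with $s=\nu_j$ and with $w$ collecting the other coordinates. Let $r_*(s,w)$ be the essential infimum over $x$ of the radius of $u$ in the variable $s$. This function is tame.

If $r_*$ were positive on a set of positive measure, it would be bounded below on an open set, by (T2). The points of that set would be regular, so $\partial_s(\Pi\circ\Phi)$ would vanish there, and hence everywhere by analyticity. Therefore $r_*=0$ almost everywhere.

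Fix $w$ such that $r_*(\cdot,w)=0$ almost everywhere. We claim that the widths of the curve $s\mapsto u(\cdot,s,w)$ are slow. Otherwise, Lemma~\ref{lem:weight} applied to this curve gives a weight $\omega(x)$, positive almost everywhere, such that $a_n(\omega u)$ is not slow. Apply Lemmas~\ref{lem:lower} and~\ref{lem:graded} to the transposed kernel, with $s$ as the variable and $Y=\Omega$. We obtain a finite set $F$ such that $u(x,\cdot,w)$ is holomorphic on $\disc(s,c\dist(s,F))$ whenever $\omega(x)>0$. Then $r_*(s,w)>0$ for $s\notin F$, a contradiction.

By Fubini's theorem, for almost every $\mu$ the slice $\sol_\mu$ contains such a curve. This proves ii).

For uniqueness, let $\widetilde\Pi$ be another map with the same properties, and consider a point of the common domain at which $\ker D\Pi\ne0$. Choose a small decoupling around it whose slices are the local fibers of $\Pi$. By i) for $\Pi$ and ii) for $\widetilde\Pi$, the map $\widetilde\Pi$ is constant on these slices. So $\ker D\Pi\subset\ker D\widetilde\Pi$, and the reverse inclusion follows by symmetry.\hfill$\square$

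\end{document}
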